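# A short proof of the risk bounds for Legendre differentiation in white noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Naumova and Pereverzev estimated the $L_2$-risk of recovering a derivative $y'$ from differentiated Fourier–Legendre sums of data contaminated by white noise of intensity $\delta$. With a suitable truncation level, the risk is $O(\delta^{(\mu-2)/\mu})$ for Legendre smoothness of order $\mu>2$, and $O(\delta\log^2(1/\delta))$ for exponentially decaying coefficients. We derive this theorem from one integration by parts and the Cauchy–Schwarz inequality, without expanding any derivative in the Legendre basis. We also give short proofs of their two companion theorems. For the adaptive choice of the truncation level under Gaussian noise, we remove a factor depending on the noise majorant. For the uniform norm, where $\mu>3$ or exponential decay is required, we remove both the Gaussian assumption and a logarithmic factor.

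**Keywords.** Numerical differentiation, Legendre polynomials, white noise, balancing principle.

**2020 Mathematics Subject Classification.** 65D25, 42C10, 65J20, 62G05.

## 1 Introduction and overview

Differentiation amplifies noise, so a derivative can be recovered from inexact data only after some regularization. We consider a real function $y\in L_2=L_2(-1,1)$ observed in the form

$$y_\delta=y+\delta\xi,\qquad 0<\delta<1. \tag{1.1}$$

Here $\xi$ is a white noise: the random variables $\langle\xi,g\rangle$ depend linearly on $g\in L_2$ and satisfy

$$\mathbb E\langle\xi,g\rangle=0,\qquad \mathbb E\langle\xi,g\rangle^2=\|g\|^2. \tag{1.2}$$

A norm without a subscript is the $L_2$-norm. Derivatives of $y$ are taken in the weak sense, which agrees with the classical one for $y\in C^1[-1,1]$.

Let $\{P_k\}_{k\ge0}$ be the orthonormal basis of Legendre polynomials in $L_2$. We use the textbook facts [10] that $P_k$ has degree $k$, has the parity of $k$, and satisfies

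$$P_k(1)=\sqrt{k+1/2},\qquad (1-t^2)P_k''-2tP_k'+k(k+1)P_k=0. \tag{1.3}$$

Put $y_k=\langle y,P_k\rangle$ and $\xi_k=\langle\xi,P_k\rangle$. By (1.2) and polarization, the $\xi_k$ are centered, uncorrelated and of variance one. The method under study is

$$D_ny_\delta=D_ny+\delta D_n\xi,\qquad D_ny=\sum_{k=1}^n y_kP_k',\qquad D_n\xi=\sum_{k=1}^n\xi_kP_k'. \tag{1.4}$$

Smoothness is measured by a positive weight $\psi$ through the space

$$W_2^\psi=\Big\{y\in L_2:\ \|y\|_\psi^2:=\sum_{k\ge1}\psi^2(k)y_k^2<\infty\Big\}.$$

The coefficient $y_0$ is omitted because it does not affect $y'$.

For square-integrable deterministic noise, the method (1.4) was analyzed by Zhao [11] and by Lu, Naumova and Pereverzev [7]. The latter authors treated white noise in [8]. Their main theorem, [8, Theorem 2.3], gives the root mean square error $O(\delta^{(\mu-2)/\mu})$ for $\psi(k)=k^\mu$ with $\mu>2$, and $O(\delta\log^2(1/\delta))$ for $\psi(k)=e^{kh}$ with $h>0$. These rates are the same as for deterministic noise.

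The proof in [8] has two separate parts. The noise is handled by inserting the expansion

$$P_k'=2\sqrt{k+1/2}\sum_{0\le j<k,\ k-j\text{ odd}}\sqrt{j+1/2}\,P_j, \tag{1.5}$$

changing the order of summation, and estimating the double sum given by Parseval's identity. The approximation error is bounded by a double integral, a result imported from [7]. Kyselov's more recent analysis, which covers higher derivatives and wider function classes under deterministic noise, also obtains its $L_2$-bounds from (1.5) and a rearrangement of multiple sums [5, Lemmas 3.1 and 3.2].

In Section 2 we show that none of these steps is needed. Both parts of the error are controlled by the single sequence $\|P_k'\|$, which one integration by parts determines. The variance is the sum of the squares of its first $n$ terms, multiplied by $\delta^2$. For the approximation error, the triangle inequality already gives the required order in the whole range $\mu>2$.

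The ingredients are not new. The formula for $\|P_k'\|$ and its combination with the Cauchy–Schwarz inequality are familiar from proofs of polynomial inverse inequalities in spectral methods; see Bernardi and Maday [2]. Dang, Le, Luu and Nguyen [3, Lemma 2.2 and Theorem 2.1] derive bounds for $\|P_k'\|$ and $\|P_k''\|$ from (1.5) and use the triangle inequality to justify termwise differentiation. Termwise estimates in the uniform norm appear in [5, Section 2]. Our contribution is the observation that an argument of this kind gives the whole of [8, Theorem 2.3].

Sections 3 and 4 are not needed for the main theorem. They treat the other two theorems of [8], on the adaptive choice of $n$ and on the uniform norm. No result of [7] or [8] is used in our proofs.

## 2 Risk bounds in $L_2$

We first compute $\|P_k'\|$, then bound the risk for a general weight, and finally choose $n$.

**Lemma 2.1.** *For every $k\ge1$,*

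$$\|P_k'\|^2=k(k+1)(k+1/2)\le 3k^3. \tag{2.1}$$

*Proof.* The polynomial $P_k''$ has degree less than $k$, so it is orthogonal to $P_k$. The product $P_kP_k'$ is odd, and (1.3) at $t=1$ gives $2P_k'(1)=k(k+1)P_k(1)$. Hence

$$\|P_k'\|^2=\big[P_kP_k'\big]_{-1}^{1}-\langle P_k,P_k''\rangle=2P_k(1)P_k'(1)=k(k+1)(k+1/2).\qquad\square$$

**Lemma 2.2.** *Assume* (1.1), (1.2), *and let $y\in W_2^\psi$, where $\sum_{k\ge1}k^3/\psi^2(k)<\infty$. Then $y'\in L_2$, and for every $n\ge1$,*

$$\mathbb E\|y'-D_ny_\delta\|^2\le 3\|y\|_\psi^2\sum_{k>n}\frac{k^3}{\psi^2(k)}+3\delta^2n^4. \tag{2.2}$$

*Proof.* By (2.1) and the Cauchy–Schwarz inequality, for every $n\ge0$,

$$\sum_{k>n}|y_k|\,\|P_k'\|\le\|y\|_\psi\Big(3\sum_{k>n}\frac{k^3}{\psi^2(k)}\Big)^{1/2}. \tag{2.3}$$

In particular, $\sum y_kP_k'$ converges in $L_2$. Its sum is $y'$, because $\sum y_kP_k$ converges to $y$ in $L_2$ and weak derivatives pass to $L_2$-limits. Thus

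$$y'-D_ny_\delta=\sum_{k>n}y_kP_k'-\delta\sum_{k=1}^n\xi_kP_k'.$$

Since $\mathbb E\xi_k=0$ and $\mathbb E\xi_j\xi_k=0$ for $j\ne k$, all cross terms involving the noise have mean zero. Therefore

$$\mathbb E\|y'-D_ny_\delta\|^2=\Big\|\sum_{k>n}y_kP_k'\Big\|^2+\delta^2\sum_{k=1}^n\|P_k'\|^2. \tag{2.4}$$

Bound the first term by the triangle inequality and (2.3), and the second by (2.1). $\square$

The following is [8, Theorem 2.3]. Prescribed values of $n$ may be rounded in either direction to a positive integer, and $O$-terms refer to $\delta\to0$.

**Theorem 2.3.** *Assume* (1.1), (1.2), *and let $y\in W_2^\psi$.*

(i) *If $\psi(k)=k^\mu$ with $\mu>2$, and $n=c\delta^{-1/\mu}$ with fixed $c>0$, then*

$$\big(\mathbb E\|y'-D_ny_\delta\|^2\big)^{1/2}=O\big(\delta^{\frac{\mu-2}{\mu}}\big).$$

(ii) *If $\psi(k)=e^{kh}$ with $h>0$, and $n=\frac ch\log(1/\delta)$ with fixed $c\ge1$, then*

$$\big(\mathbb E\|y'-D_ny_\delta\|^2\big)^{1/2}=O\big(\delta\log^2(1/\delta)\big).$$

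*Both bounds are uniform over bounded values of $\|y\|_\psi$ and over all noises satisfying* (1.2).

*Proof.* In case (i),

$$\sum_{k>n}k^{3-2\mu}\le\int_n^\infty t^{3-2\mu}\,dt=\frac{n^{4-2\mu}}{2\mu-4},\qquad n^{-\mu}=O(\delta).$$

In case (ii), writing $k=n+j\le2nj$ with $j\ge1$, we get

$$\sum_{k>n}k^3e^{-2kh}\le 8n^3e^{-2nh}\sum_{j\ge1}j^3e^{-2jh},\qquad e^{-nh}=O(\delta).$$

In both cases the right-hand side of (2.2) is $O(\delta^2n^4)$. Substituting $n$ gives the claims. $\square$

The proof of the main theorem is now complete. We add two comments on its statement.

**Remark 2.4.** The constant $c$ in (ii) is left unspecified in [8]. The range $c\ge1$ is the largest possible. Indeed, take $y=\sum_{k\ge1}k^{-1}e^{-kh}P_k\in W_2^\psi$. Then

$$\sqrt2\,\|y'-D_ny\|\ge\int_{-1}^1(y'-D_ny)\,dt=2\sum_{k>n,\ k\text{ odd}}y_k\sqrt{k+1/2}\ge\frac{2e^{-(n+2)h}}{\sqrt{n+2}}.$$

By (2.4), the root mean square error is at least a constant multiple of $\delta^c\log^{-1/2}(1/\delta)$. For $c<1$ this is incompatible with the bound in (ii).

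**Remark 2.5.** Summing (2.1) gives the exact variance

$$\sigma^2(n):=\mathbb E\|D_n\xi\|^2=\sum_{k=1}^n\|P_k'\|^2=\tfrac14\,n(n+1)^2(n+2). \tag{2.5}$$

If instead $\xi$ is deterministic with $\|\xi\|\le1$, the Cauchy–Schwarz inequality gives $\|D_n\xi\|\le\sum_{k\le n}|\xi_k|\,\|P_k'\|\le\sigma(n)$. So the same quantity controls both noise models, and the argument above also yields the deterministic rates.

## 3 Adaptation to unknown smoothness

In this section $y'\in L_2$ and the white noise is Gaussian, that is, every $\langle\xi,g\rangle$ is normally distributed. As in [8], let $\lambda$ be a continuous increasing function on $[1,\infty)$ such that $\mathbb E\|D_n\xi\|^2\le\lambda^2(n)$, or equivalently $\lambda(n)\ge\sigma(n)$, for all integers $n\ge1$. For $\delta<1/\lambda(1)$ put

$$L=\lambda^{-1}(1/\delta),\qquad N=\lfloor L\rfloor,\qquad u_n=D_ny_\delta,\qquad s_n=\lambda(n)\delta,$$

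so that $s_1\le\dots\le s_N\le1$. Given $\kappa>0$, the balancing principle [1, 6] selects

$$n_+=\min\big\{1\le n\le N:\ \|u_n-u_m\|\le4\kappa s_m\ \text{ for } m=n,\dots,N\big\}. \tag{3.1}$$

Let $\varphi$ be any non-increasing function with $\|y'-D_ny\|\le\varphi(n)$ for $1\le n\le N$. Every admissible function in the sense of [8, Definition 3.2] has these properties. Finally, set

$$Z=\max_{1\le n\le N}\frac{\|D_n\xi\|}{\lambda(n)},\qquad x_+=\max\{x,0\}.$$

The proof in [8] splits the probability space into two events and uses a concentration inequality together with a fourth-moment estimate. We use instead one inequality that holds for every realization of the noise. The comparison of estimators is Lepskii's [6], and the use of a positive-part remainder is familiar from the work of Goldenshluger and Lepski [4].

**Lemma 3.1.** *For every $1\le n\le N$,*

$$\|y'-u_{n_+}\|\le2\varphi(n)+5\kappa s_n+2(Z-\kappa)_+. \tag{3.2}$$

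*Proof.* By monotonicity,

$$\|y'-u_l\|\le\varphi(n)+Zs_m\qquad\text{whenever } n\le l\le m\le N. \tag{3.3}$$

If $n_+\le n$, then (3.1) and (3.3) give

$$\|y'-u_{n_+}\|\le\varphi(n)+Zs_n+4\kappa s_n\le\varphi(n)+5\kappa s_n+(Z-\kappa)_+.$$

If $n_+>n$, the index $n_+-1\ge n$ fails the test in (3.1). Hence, for some $m\ge n_+$,

$$4\kappa s_m<\|u_{n_+-1}-u_m\|\le2\varphi(n)+2Zs_m.$$

This rearranges to $Zs_m<\varphi(n)+2(Z-\kappa)s_m$. Now (3.3) with $l=n_+$ and the bound $s_m\le1$ yield (3.2). $\square$

**Lemma 3.2.** *For Gaussian white noise, $\mathbb E(Z-\kappa)_+^2\le3Ne^{-\kappa^2/4}$.*

*Proof.* The vector $D_n\xi/\lambda(n)$ is finite-dimensional, centered and Gaussian. Diagonalizing its covariance shows that its squared norm is distributed as $\sum_ja_jg_j^2$, where the $g_j$ are standard normal, $a_j\ge0$ and $\sum_j a_j\le1$. By convexity and $\mathbb Ee^{g_j^2/4}=\sqrt2$,

$$\mathbb E\exp\Big(\tfrac14\sum_ja_jg_j^2\Big)\le\sqrt2\sum_ja_j+\Big(1-\sum_ja_j\Big)\le\sqrt2.$$

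Summing over $n$ gives $\mathbb Ee^{Z^2/4}\le\sqrt2N$. The claim follows from

$$(Z-\kappa)_+^2\le(Z^2-\kappa^2)_+\le2e^{(Z^2-\kappa^2)/4}.\qquad\square$$

**Theorem 3.3.** *Let the white noise be Gaussian, and let $\lambda$, $\delta$ and $\varphi$ be as above. If $\kappa^2\ge4\log(N/\delta^2)$, then*

$$\big(\mathbb E\|y'-D_{n_+}y_\delta\|^2\big)^{1/2}\le\min_{1\le n\le N}\big\{2\varphi(n)+(5\kappa+2)\lambda(n)\delta\big\}. \tag{3.4}$$

*In particular, let $\kappa=4\sqrt{p\log L}$ with $2^{11/2}L^{1-p}=\delta^2$, as in* [8]. *Then, with an absolute constant $K$,*

$$\big(\mathbb E\|y'-D_{n_+}y_\delta\|^2\big)^{1/2}\le K\sqrt{\log(1/\delta)}\ \inf_\varphi\min_{1\le n\le N}\big(\varphi^2(n)+\lambda^2(n)\delta^2\big)^{1/2}. \tag{3.5}$$

*Proof.* Since $\lambda(n)\ge\sigma(1)=\sqrt3$, Lemma 3.2 gives $\mathbb E(Z-\kappa)_+^2\le3\delta^2\le s_n^2$. Thus (3.4) follows from (3.2) and Minkowski's inequality.

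The particular choice of $\kappa$ means that $\kappa^2=16\log(2^{11/2}L/\delta^2)$, which is at least $4\log(N/\delta^2)$. Moreover, $L\le2N\le2\sigma(N)\le2/\delta$ and $\delta<1/\sqrt3$. Hence $5\kappa+2$ is at most an absolute multiple of $\sqrt{\log(1/\delta)}$, and (3.4) implies (3.5). $\square$

The bound (3.5) is [8, Theorem 3.3] without the factor $\eta=\max_{n\le N}\lambda(n+1)/\lambda(n)\ge1$. We read that theorem as it appears in the last line of its proof, since the square root on the left-hand side is missing from the printed formula (3.9) of [8].

## 4 Risk bounds in the space of continuous functions

Let $\|\cdot\|_C$ be the maximum norm on $[-1,1]$. In [8] the noise is estimated in this norm by Dudley's entropy bound for Gaussian processes. An elementary Nikolskii inequality suffices and gives more. The same type of inequality is applied to deterministic noise in [5, Lemma 4.2]. We need one further classical fact [10], namely $\|P_j\|_C=\sqrt{j+1/2}$.

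**Lemma 4.1.** *Assume* (1.1), (1.2), *and let $y\in W_2^\psi$, where $\sum_{k\ge1}k^5/\psi^2(k)<\infty$. Then $y'$ is continuous on $[-1,1]$, and for every $n\ge1$,*

$$\mathbb E\|y'-D_ny_\delta\|_C^2\le3\|y\|_\psi^2\sum_{k>n}\frac{k^5}{\psi^2(k)}+3\delta^2n^6. \tag{4.1}$$

*Proof.* For a polynomial $q=\sum_{j=0}^{m-1}q_jP_j$, the Cauchy–Schwarz inequality gives

$$\|q\|_C^2\le\|q\|^2\sum_{j=0}^{m-1}(j+1/2)=\tfrac12m^2\|q\|^2.$$

Apply this to $P_k'$ with $m=k$ and to $D_n\xi$ with $m=n$. By (2.1) and (2.5),

$$\|P_k'\|_C^2\le\tfrac32k^5,\qquad \mathbb E\|D_n\xi\|_C^2\le\tfrac32n^6.$$

As in (2.3), the series $y'=\sum y_kP_k'$ now converges uniformly, and

$$\|y'-D_ny\|_C^2\le\tfrac32\|y\|_\psi^2\sum_{k>n}\frac{k^5}{\psi^2(k)}.$$

The triangle inequality and $(a+b)^2\le2a^2+2b^2$ give (4.1). $\square$

**Theorem 4.2.** *Under the assumptions of Theorem* 2.3 (i) *with $\mu>3$,*

$$\big(\mathbb E\|y'-D_ny_\delta\|_C^2\big)^{1/2}=O\big(\delta^{\frac{\mu-3}{\mu}}\big).$$

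*Under the assumptions of Theorem* 2.3 (ii),

$$\big(\mathbb E\|y'-D_ny_\delta\|_C^2\big)^{1/2}=O\big(\delta\log^3(1/\delta)\big).$$

*Proof.* The sum in (4.1) is at most $n^{6-2\mu}/(2\mu-6)$ in the first case, and at most $32n^5e^{-2nh}\sum_{j\ge1}j^5e^{-2jh}$ in the second. Since $n^{-\mu}=O(\delta)$ and $e^{-nh}=O(\delta)$ respectively, the right-hand side of (4.1) is $O(\delta^2n^6)$. Substituting $n$ gives the claims. $\square$

For the same truncation levels and Gaussian noise, [8, Theorem 4.3] bounds $\mathbb E\|y'-D_ny_\delta\|_C$ by $O\big((\delta\log^{1/2}(1/\delta))^{(\mu-3)/\mu}\big)$ and $O(\delta\log^{7/2}(1/\delta))$. Theorem 4.2 implies both bounds. It also shows that the extra logarithmic factors in them are unnecessary, for every white noise satisfying (1.2).

## Bibliography

[1] F. Bauer and S. Pereverzev, Regularization without preliminary knowledge of smoothness and error behaviour, *European J. Appl. Math.* **16** (2005), 303–317.

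[2] C. Bernardi and Y. Maday, Spectral methods, in: *Handbook of Numerical Analysis, Vol. V*, North-Holland, Amsterdam (1997), 209–485.

[3] T. D. Dang, C. V. Le, K. D. Luu and L. H. Nguyen, Recovery of initial displacement and velocity in anisotropic elastic systems by the time dimensional reduction method, preprint (2025), arXiv:2506.13000.

[4] A. Goldenshluger and O. Lepski, Bandwidth selection in kernel density estimation: Oracle inequalities and adaptive minimax optimality, *Ann. Statist.* **39** (2011), 1608–1632.

[5] M. Kyselov, Error analysis of truncation Legendre method for solving numerical differentiation, *J. Appl. Numer. Anal.* **3** (2025), 88–101; cited from arXiv:2506.11529.

[6] O. V. Lepskii, On a problem of adaptive estimation in Gaussian white noise, *Theory Probab. Appl.* **35** (1990), 454–466.

[7] S. Lu, V. Naumova and S. V. Pereverzev, Numerical differentiation by means of Legendre polynomials in the presence of square summable noise, RICAM Report No. 2012-15, 2012.

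[8] S. Lu, V. Naumova and S. V. Pereverzev, Legendre polynomials as a recommended basis for numerical differentiation in the presence of stochastic white noise, *J. Inverse Ill-Posed Probl.* **21** (2013), 193–216.

[9] P. K. Suetin, *Classical Orthogonal Polynomials* (in Russian), 2nd ed., Nauka, Moscow, 1979. (An alternative source for the facts quoted from [10].)

[10] G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, Providence, 1975.

[11] Z. Zhao, A truncated Legendre spectral method for solving numerical differentiation, *Int. J. Comput. Math.* **87** (2010), 3209–3217.
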